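\documentclass[reqno,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb E}
\newcommand{\Cr}{\operatorname{Cr}}
\newcommand{\ind}{\operatorname{ind}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[Crossings of highest and lowest order statistics]
{Crossings of highest and lowest order statistics with exponentiated Gumbel type-II components and the first zero of the Riemann zeta function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Majorization of the outer shape parameters orders two parallel systems of independent exponentiated Gumbel type-II components whose other parameters are common. This paper studies what remains of that conclusion when majorization fails. Suppose that the differences between the ordered partial sums of the two parameter vectors change sign at most $s$ times. Let $\Cr(s)$ be the largest possible number of crossings of the two reliability functions, over all numbers of components. One has $\Cr(0)=0$ and $\Cr(1)=1$, and a rule of signs of the usual kind would give $\Cr(s)\le s$. We prove that $\Cr(s)$ is always finite but grows exponentially, and we find the exact rate:
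\[
\lim_{s\to\infty}\frac{\log \Cr(s)}{s}=\frac{\pi}{2\gamma_1}=0.1111\ldots,
\]
where $\frac12+i\gamma_1$ is the first nontrivial zero of the Riemann zeta function. The same result holds for series systems with heterogeneous scale parameters and common shape parameters. It also holds for parallel systems of independent components in every continuous proportional hazards model, including the exponential model. No unproved hypothesis about the zeta function is used.
\end{abstract}

\maketitle

\section{Introduction}

The lifetime of a parallel system is the highest order statistic $X_{n:n}$ of its component lifetimes, and that of a series system is the lowest order statistic $X_{1:n}$. Choosing between two designs is easy when one reliability function lies above the other. When the functions cross, the better design depends on the mission time, and each crossing reverses the choice.

The standard way to exclude crossings is majorization. Pledger and Proschan \cite{PP} showed that majorization of exponential failure rates gives the usual stochastic order. For parallel systems, Dykstra, Kochar and Rojo \cite{DKR} strengthened this to the reversed failure rate order. Many extensions are known; see \cite{BHM} and the survey \cite{BZ}.

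Biswas \cite{Bis} studied such comparisons for the exponentiated Gumbel type-II distribution of Okorie et al.\ \cite{OAO}. We write $X\sim EG_2(\theta,\phi,\alpha)$ if
\begin{equation}\label{eg2}
\overline F(x)=\bigl(1-e^{-\theta x^{-\phi}}\bigr)^{\alpha},\qquad x>0;\quad \theta,\phi,\alpha>0 .
\end{equation}
The parameters $\theta$, $\phi$ and $\alpha$ are the scale, the inner shape and the outer shape. Among other results, \cite{Bis} orders parallel systems by majorization of the outer shapes. It also draws attention to an example, with heterogeneous inner shapes, in which the reliability functions cross. As we point out in Remark \ref{rem:ex}, neither parameter vector in that example majorizes the other: their Lorenz curves cross once.

This suggests a general question. \emph{If the Lorenz curves of two parameter vectors cross $s$ times, how many times can the reliability functions cross?} The majorization theorems are the case $s=0$.

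Some facts about crossings are available. If one of two parallel systems of $n$ exponential components is homogeneous, there is at most one crossing. This follows from Kochar and Xu \cite{KX}, and Yu \cite{Yu1} extended it to all order statistics. For weighted sums of gamma variables, Yu \cite{Yu2} settled the unique crossing conjecture of Diaconis and Perlman \cite{DP}. For two heterogeneous parallel systems one can expand the reliability functions and apply Descartes' rule, as in \cite{AHO}, or use zero estimates of the kind given in \cite{KPT}. Those bounds grow with the number of components. A bound in terms of $s$ alone would usually come from total positivity \cite{Kar}, which would allow at most $s$ crossings. To our knowledge, no bound in terms of $s$ alone has been given for general $s$.

We answer the question for parallel systems with heterogeneous outer shapes and for series systems with heterogeneous scales. The components are independent and the remaining parameters are common. Let $\Cr(s)$ be the largest possible number of crossings, over all numbers of components; Theorem \ref{thm:main} gives the precise definition. Let $\gamma_1=14.1347\ldots$ be the least positive ordinate of a zero of the Riemann zeta function, and put
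\[
\kappa=\frac{\pi}{2\gamma_1}=0.11113\ldots .
\]
We prove that, for some constant $c>0$,
\begin{equation}\label{intro}
c\,e^{\kappa s}\le \Cr(s)\le e^{(\kappa+o(1))s}\qquad (s\to\infty).
\end{equation}
Thus a rule of signs independent of the number of components does exist, but it is exponential.

The zeta function enters because it is a factor of the Mellin transform of $\log(1-e^{-t})$. A suitably weighted pattern of heterogeneity that oscillates like $\cos(\gamma_1\log a)$ in the parameter $a$ therefore has almost no effect on the system. Spread over $1\le a\le M^2$, it uses about $\kappa^{-1}\log M$ crossings of the Lorenz curves, and its effect on a certain time interval is $O(e^{-M/2})$. A very small perturbation then produces of the order of $M$ crossings of the reliability functions. The harder half of \eqref{intro} shows that no other arrangement has a larger exponential rate.

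The paper is arranged as follows. Section \ref{sec2} contains definitions and lemmas. Section \ref{sec3} proves the lower bound in Subsection \ref{sub1} and the upper bound in Subsection \ref{sub2}, and Subsection \ref{sub3} states the results for order statistics. Section \ref{sec4} concludes.

\section{Preliminaries}\label{sec2}

The letters $C$ and $c$ denote positive constants which may change from line to line. We write $\|h\|_k=\max_{0\le j\le k}\sup|h^{(j)}|$.

\begin{definition}
The number of \emph{sign changes} of a real function or sequence is the supremum of the integers $k$ for which it takes nonzero values of alternating signs at $k+1$ increasing arguments. The number of \emph{crossings} of two functions is the number of sign changes of their difference.
\end{definition}

\begin{definition}
Let $\mathbf x,\mathbf y\in(0,\infty)^n$ have increasing rearrangements $(x_{(i)})$ and $(y_{(i)})$. Their \emph{index} $\ind(\mathbf x,\mathbf y)$ is the number of sign changes of the sequence
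\[
D_j=\sum_{i=1}^j y_{(i)}-\sum_{i=1}^j x_{(i)},\qquad j=1,\dots,n .
\]
\end{definition}

When the totals are equal, the index is the number of crossings of the two Lorenz curves. It is then zero exactly when $\mathbf x\succeq^m\mathbf y$ or $\mathbf y\succeq^m\mathbf x$, where $\succeq^m$ denotes majorization.

The sign changes of a finitely supported signed measure are those of its masses, listed by position. If there are $q$ of them, we can choose \emph{separators} $a_1<\dots<a_q$ strictly between atoms, so that multiplication by $\prod_i(a-a_i)$ gives a measure of constant sign. Let $\mathcal C_s$ be the set of nonzero finitely supported signed measures on $(0,\infty)$ with at most $s$ sign changes.

Put $L(t)=-\log(1-e^{-t})$ and
\begin{equation}\label{K}
K(t)=t^2L''(t)=\Bigl(\frac{t/2}{\sinh (t/2)}\Bigr)^2=t^2\sum_{m\ge1}me^{-mt}
=\prod_{l\ge1}\Bigl(1+\frac{t^2}{4\pi^2l^2}\Bigr)^{-2},
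\end{equation}
the series being valid for $\re t>0$. The function $K$ is even. The product shows that its Taylor coefficient of $t^{2j}$ has modulus at least $(2\pi)^{-2j}$. If $a\ge0$, $\re z>0$ and $\delta=\cos\arg z$, then
\begin{equation}\label{Kder}
|\partial_a^jK(az)|\le C\,j!\,(2|z|/\delta)^j\,\delta^{-2}(1+a|z|)^2e^{-a\re z}.
\end{equation}
This is Cauchy's inequality on the disc $|w-az|\le\delta/2$, on which $|w|\le3/2$ if $a|z|\le1$, and $\re w\ge\delta/2$ otherwise.

Define
\[
G_\nu(t)=\int K(at)\,d\nu(a),\qquad
Z(s)=\sup_{\nu\in\mathcal C_s}\#\{\text{sign changes of }G_\nu\text{ on }(0,\infty)\}.
\]
For $\nu\in\mathcal C_s$ the function $G_\nu$ is analytic on $[0,\infty)$, and the leftmost atom dominates as $t\to\infty$. Hence $G_\nu$ has finitely many positive zeros.

Let $V$ be a sum of independent exponential variables with rates $4\pi^2l^2$, $l\ge1$, each rate being used twice, and let $W=\frac12\log V$. By \eqref{K}, $K(t)=\E e^{-t^2V}$ for real $t$. In the notation of Biane, Pitman and Yor, $V=S_2/8$.

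\begin{theorem}[see \cite{BPY}]\label{thm:BPY}
Let $\xi(z)=\frac12z(z-1)\pi^{-z/2}\Gamma(z/2)\zeta(z)$. For every complex $z$,
\[
\Xi(z):=\E e^{zW}=2(4\pi)^{-z/2}\xi(z).
\]
\end{theorem}

Every zero $\rho=\beta+i\gamma$ of $\Xi$ satisfies $0<\beta<1$ and $|\gamma|\ge\gamma_1$, and $\frac12+i\gamma_1$ is a zero \cite{Tit}. Stirling's formula, the Euler product and the identity $\xi(z)=\xi(1-z)$ give
\begin{equation}\label{Xilow}
|\Xi(z)|^{-1}\le e^{C_0|z|}\qquad(\re z\le-1\ \text{ or }\ \re z\ge2)
\end{equation}
for a constant $C_0$. They also give $\E e^{k|W|}\le(Ck)^{k/2}$ for $k\ge2$. Taking $k=e^r+2$, we obtain, for large $r$,
\begin{equation}\label{Wtail}
\E\bigl[e^{2|W|};\,|W|\ge r\bigr]\le\exp(-e^r).
\end{equation}

The next lemma reduces the crossing problem to the study of $Z(s)$.

\begin{lemma}\label{lem:red}
\begin{enumerate}[\upshape(i)]
\item If $f$ is bounded and piecewise continuous on $(0,\infty)$ with at most $s$ sign changes, then $\int_0^\infty K(at)f(a)\,da$ has at most $Z(s)$ sign changes.
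\item Let $b_i>0$ and $c_i\in\mathbb R$ be finitely many numbers. If $\Theta(a)=\sum_ic_i(a-b_i)_+$ has at most $s$ sign changes, then $\sum_ic_iL(b_it)$ has at most $Z(s)$.
\item Put $\Delta(t)=\sum_iL(x_it)-\sum_iL(y_it)$. The supremum of the number of sign changes of $\Delta$, over all $n$ and all $\mathbf x,\mathbf y\in(0,\infty)^n$ with $\ind(\mathbf x,\mathbf y)\le s$, equals $Z(s)$. This remains true if the totals of $\mathbf x$ and $\mathbf y$ are required to be equal.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), approximate the integral by finite Riemann sums at finitely many values of $t$ where its signs alternate. Part (ii) follows from (i) and the identity
\[
L(bt)=\int_0^\infty K(at)\,a^{-2}(a-b)_+\,da .
\]

For (iii), let $S_j$ and $S_j'$ be the ordered partial sums of $\mathbf x$ and $\mathbf y$, with $S_0=S_0'=0$. The corresponding function $\Theta$ is
\[
\Theta(a)=\max_j(ja-S_j)-\max_j(ja-S_j').
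\]
At a point where $\Theta\ne0$, let $j(a)$ attain the larger of the two maxima. Then $D_{j(a)}$ has the sign of $\Theta(a)$. If $a<a'$ and $\Theta(a)\Theta(a')<0$, the line chosen at $a'$ overtakes the line chosen at $a$, so $j(a)<j(a')$. Thus $\Theta$ has at most $\ind(\mathbf x,\mathbf y)$ sign changes, and (ii) applies.

Conversely, let $\nu=\sum_ic_i\delta_{a_i}\in\mathcal C_s$ and put $e_i=a_i\sqrt{\eps|c_i|}$. If $c_i>0$, place the pair $a_i-e_i,\,a_i+e_i$ in $\mathbf x$ and the pair $a_i,\,a_i$ in $\mathbf y$. If $c_i<0$, do the opposite. The totals are equal. For small $\eps$ the nonzero $D_j$ are the numbers $\operatorname{sgn}(c_i)e_i$, so the index is at most $s$. Finally, $\Delta(t)/\eps\to G_\nu(t)$ for each $t$ as $\eps\to0$.
\end{proof}

A measure with few sign changes is controlled by a few moments, however many atoms it has.

\begin{lemma}\label{lem:mom}
Let $\nu$ be finitely supported with at most $s$ sign changes, where $s\ge1$. The function $h$ below may be complex valued.
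\begin{enumerate}[\upshape(i)]
\item If $\nu$ is carried by an interval $J\subset[0,b]$ and $h\in C^s(J)$, then
\[
\Bigl|\int h\,d\nu\Bigr|\le(2+2b)^s\,\max_{j\le s}\frac{\sup_J|h^{(j)}|}{j!}\;\max_{j\le s}\Bigl|\int x^j\,d\nu(x)\Bigr|.
\]
\item If $\nu$ is carried by $(0,b]$, where $b\ge1$, and $h\in C^{2s}[-b,b]$ is even, then
\[
\Bigl|\int h\,d\nu\Bigr|\le(2b)^{2s}\|h\|_{2s}\max_{j\le s}\Bigl|\int a^{2j}\,d\nu(a)\Bigr|.
\]
\item If $\nu$ is carried by $[A,\infty)$, where $A\ge0$, and $h\in C^s[A,\infty)$, then
\[
\Bigl|\int h\,d\nu\Bigr|\le C^s\max_{j\le s}\sup_{a\ge A}e^{22a}|h^{(j)}(a)|\;\max_{21\le t\le22}\Bigl|\int e^{-at}\,d\nu(a)\Bigr|.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $x_1,\dots,x_q$ be separators and put $\pi_j(x)=\prod_{i\le j}(x-x_i)$. Newton's formula is
\[
h(x)=\sum_{j<q}h[x_1,\dots,x_{j+1}]\,\pi_j(x)+h[x_1,\dots,x_q,x]\,\pi_q(x).
\]
A divided difference of order $j$ is at most $\sup|h^{(j)}|/j!$ in modulus. Moreover $\int|\pi_q|\,d|\nu|=|\int\pi_q\,d\nu|$, and the coefficients of $\pi_j$ have absolute sum at most $(1+b)^j$. This gives (i).

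For (ii), apply (i) in the variable $x=a^2$. Here $dh/dx=\frac12\int_0^1h''(ua)\,du$ is again even in $a$, and this identity can be iterated.

For (iii), apply (i) to the measure $e^{-21a}\nu$ and the function $e^{21a}h$ in the variable $x=e^{-a/s}$. The moments are the values of the Laplace transform at $21+j/s$. The derivatives are estimated by
\begin{equation}\label{chain}
\partial_x^j=x^{-j}\prod_{i=0}^{j-1}(k\,\partial_a-i)\qquad\text{when }x=e^{a/k},
\end{equation}
together with $x^{-j}\le e^a$ and $(Cs)^j/j!\le e^{Cs}$.
\end{proof}

We need the following form of the two-constants theorem.

\begin{lemma}\label{lem:two}
Let $0\le b\le23$ and $q,N\ge0$. Let $f$ be holomorphic in $\re z>b$, with $|f(z)|\le M|1+z|^q$ there and $|f|\le Me^{-N}$ on $[24,25]$. Then, with an absolute constant $c$,
\[
|f(z)|\le M|1+z|^q\exp\Bigl(-cN\frac{\re z-b}{(1+|z|)^2}\Bigr).
\]
\end{lemma}

\begin{proof}
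The Green potential
\[
P(z)=\frac12\int_{24}^{25}\log\Bigl(1+\frac{4(\re z-b)(x-b)}{|z-x|^2}\Bigr)dx
\]
is continuous, is harmonic off $[24,25]$, and vanishes on $\re z=b$. It satisfies $c(\re z-b)/(1+|z|)^2\le P(z)\le C$. Apply the maximum principle for subharmonic functions bounded above to $\log|f(z)/(M(1+z)^q)|+NP(z)/C$ in the slit half-plane.
\end{proof}

The last lemma shows that the ordinary rule of signs does hold for zeros that are far apart.

\begin{lemma}\label{lem:lac}
Let $\nu\in\mathcal C_s$ and $\Lambda=\prod_{j=1}^{s+1}j!$. Then $G_\nu$ cannot vanish at points $0<t_0<\dots<t_s$ with $t_{i+1}\ge\Lambda t_i$ for all $i$. Moreover $Z(0)=0$ and $Z(1)=1$.
\end{lemma}

\begin{proof}
Let $k_i(x)=K(t_i\sqrt x)$ for $x>0$. By \eqref{K}, $(-1)^jk_i^{(j)}(x)/k_i(x)=\E V_i^j$, where $V_i$ is a sum of independent exponential variables with rates $x+4\pi^2l^2/t_i^2$, each used twice. Its mean is
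\[
m_i=\frac{t_i}{2\sqrt x}\Bigl(\coth u_i-\frac1{u_i}\Bigr),\qquad u_i=\frac{t_i\sqrt x}2 .
\]
Since $\coth u-1/u$ increases, $m_{i+1}/m_i\ge t_{i+1}/t_i$. The inequalities of Jensen and Minkowski give $m_i^j\le\E V_i^j\le j!\,m_i^j$.

Consider $\det(\E V_i^j)_{0\le i,j\le r}$ with $r\le s$. Its diagonal term is at least $\prod_i m_i^i$, and every other term is at most $\Lambda^{-1}\prod_{j\le s}j!\,\prod_i m_i^i$ in modulus. There are fewer than $(s+1)!$ other terms. Hence none of the Wronskians of $k_0,\dots,k_r$, $r\le s$, vanishes on $(0,\infty)$. By the classical Wronskian criterion (see \cite[Theorem 7]{KPT}), a nontrivial combination of $k_0,\dots,k_r$ then has at most $r$ positive zeros, counted with multiplicity.

Let $a_1,\dots,a_q$ be separators of $\nu$. Choose a nontrivial combination $h$ of $k_0,\dots,k_q$ which vanishes at $a_1^2,\dots,a_q^2$. These zeros are simple and there are no others, so $\int h(a^2)\,d\nu(a)\ne0$. But this integral is a combination of the numbers $G_\nu(t_i)$. This proves the first assertion.

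Clearly $Z(0)=0$. For $s=1$ the determinant is $m_1-m_0$, which is positive whenever $t_1>t_0$. Hence $Z(1)\le1$, and $\nu=\delta_1-2\delta_2$ gives equality.
\end{proof}

Two standard kinds of cutoff function will be used; see \cite[Chapter I]{Hor}.
\begin{itemize}
\item For each $\eps\in(0,1)$ there is an even function $\chi:\mathbb R\to[0,1]$, equal to $1$ on $[-1,1]$ and to $0$ outside $(-2,2)$, with $|\chi^{(j)}|\le C^{j+1}j^{j/(1-\eps)}$ for all $j$.
\item For $s\ge1$ and $d>0$ there is a monotone $C^s$ function which passes from $0$ to $1$ on an interval of length $d$ and whose $j$th derivative is at most $(Cs/d)^j$ for $j\le s$. We call it an \emph{$s$-step} of length $d$.
\end{itemize}

\section{Main results and discussion}\label{sec3}

\subsection{A lower bound for the number of crossings}\label{sub1}

We first build a pattern of heterogeneity which the system hardly detects, and then perturb it.

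\begin{theorem}\label{thm:low}
There is $c>0$ such that $Z(s)\ge c\,e^{\kappa s}$ for all large $s$.
\end{theorem}

\begin{proof}
Let
\[
K_c(u)=\int_0^\infty K(a)\cos(au)\,da=\frac{\sqrt\pi}2\,\E\bigl[V^{-1/2}e^{-u^2/(4V)}\bigr].
\]
The even function $K$ is holomorphic in $|\im a|<2\pi$ and decays exponentially there, so $|K_c(u)|\le Ce^{-2u}$. For $0<\re z\le2$, Theorem \ref{thm:BPY} gives
\[
m(z):=\int_0^\infty u^zK_c(u)\,du=\sqrt\pi\,2^{z-1}\,\Gamma\Bigl(\frac{z+1}2\Bigr)\,\Xi(z).
\]
Fix a cutoff $\chi$ as above and put $f_z(a)=\int_0^\infty u^z\chi(u)\cos(au)\,du$. These are entire functions of $a$. Uniformly in $z$, they are bounded on compact sets and satisfy $|f_z|+|f_z'|\le C$ on $\mathbb R$. For large $M$ and $1/M\le t\le2/M$, Fubini's theorem gives, uniformly in $z$,
\begin{equation}\label{resp}
\begin{split}
\int_0^{M^2}K(at)f_z(a)\,da&=\int_0^\infty u^z\chi(u)K_c(u/t)\,\frac{du}t+O(e^{-M/2})\\
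&=m(z)t^z+O(e^{-M/2}).
\end{split}
\end{equation}

Take $\rho=\frac12+i\gamma_1$ and $z=2+iM/10$, and let
\[
f=\re\bigl(f_\rho+e^{-M/10}f_z\bigr)\quad\text{on }(0,M^2),\qquad f=0\quad\text{on }[M^2,\infty).
\]
We have $m(\rho)=0$, while Stirling's formula gives $|m(z)|\ge e^{-M/5}$ for large $M$. By \eqref{resp},
\[
\int_0^\infty K(at)f(a)\,da=e^{-M/10}\re\bigl(m(z)t^z\bigr)+O(e^{-M/2}).
\]
The amplitude of the main term is at least $M^{-2}e^{-3M/10}$, and its phase increases by $(M/10)\log2$ on $[1/M,2/M]$. So the integral has at least $cM$ sign changes.

It remains to count the sign changes of $f$. The smooth function $|u|^\rho(1-\chi(u))$ has $j$th derivative $O(|u|^{1/2-j})$. Its Fourier transform therefore decreases rapidly at infinity, together with its derivatives. Hence, as $a\to\infty$,
\[
f_\rho(a)=c_\rho a^{-\rho-1}+O(a^{-3}),\qquad c_\rho=\Gamma(\rho+1)\cos\frac{\pi(\rho+1)}2\ne0,
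\]
and the derivative of the error is also $O(a^{-3})$. On $[1,M^2)$ we thus have, for a fixed phase $\varphi_0$,
\[
a^{3/2}f(a)=|c_\rho|\cos(\gamma_1\log a+\varphi_0)+e(a),\qquad
|e(a)|+|ae'(a)|\le Ca^{-1/2}+CM^5e^{-M/10}.
\]
For a large fixed $a_0$ and all large $M$, it follows that $f$ has at most $(\gamma_1/\pi)\log M^2+C$ zeros in $[a_0,M^2)$.

On $(0,a_0]$, the function $f$ is the restriction of an entire function which converges locally uniformly, as $M\to\infty$, to $(f_\rho+f_{\bar\rho})/2\not\equiv0$. By Hurwitz's theorem it has boundedly many zeros there. So $f$ has at most $\kappa^{-1}\log M+C$ sign changes. Take $M=e^{\kappa(s-C)}$ and apply Lemma \ref{lem:red}(i).
\end{proof}

\subsection{The matching upper bound}\label{sub2}

By Lemma \ref{lem:lac}, the zeros of $G_\nu$ occupy few scales. The main task is to bound the number of zeros at one scale.

The plan is as follows. Having $N$ zeros at one scale forces $\nu$ to satisfy an approximate convolution equation on a logarithmic interval of length nearly $2\log N$. Solutions of that equation can be expanded over the zeros of $\Xi$, so they oscillate with frequency at least $\gamma_1$. Step 5 adapts the Carleman transform of a mean-periodic function \cite{Kah}. The use of the heat kernel to obtain sign changes from a spectral gap goes back to Sturm and P\'olya; see \cite{EN}.

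\begin{proposition}\label{prop:loc}
Let $0<\eps\le1/20$ and $N=\lceil\exp(\kappa s/(1-9\eps))\rceil$. If $s$ is sufficiently large in terms of $\eps$, then no $G_\nu$ with $\nu\in\mathcal C_s$ has $N$ distinct zeros in $[20,21]$.
\end{proposition}

\begin{proof}
Suppose that $G=G_\nu$ has $N$ such zeros. Constants $C,c$ depend only on $\eps$, and $s$ is large. Note that $\kappa s\le\log N\le s/4$. Let $\chi$ be the cutoff associated with $\eps$, and put
\[
\nu_b=\chi(a/b)\,\nu,\qquad \mathcal N(b)=\max_{j\le s}\Bigl|\int a^{2j}\,d\nu_b(a)\Bigr|.
\]
Both $\nu_b$ and $\nu-\nu_b$ have at most $s$ sign changes.

\medskip\noindent\emph{Step 1: the zeros force $G$ to be small.}
Put $A=s^2$, $\sigma=a^2(\nu-\nu_A)$ and $E(z)=\int e^{-az}\,d\sigma(a)$. By \eqref{K},
\[
f(z):=z^{-2}G(z)=E(z)+R(z),\qquad R(z)=z^{-2}G_{\nu_A}(z)+\sum_{m\ge2}mE(mz).
\]
Let $a_1,\dots,a_q\ge A$ be separators of $\sigma$, and let $P_j=\prod_{i\le j}(1+a_i^{-1}\partial_t)$. Then $P_qE$ is the Laplace transform of a measure of constant sign. Hence $|(P_qE)^{(k)}|$ is nonincreasing for every $k\ge0$.

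Since $(1+a^{-1}\partial_t)u=a^{-1}e^{-at}(e^{at}u)'$, Rolle's theorem applies to each factor of $P_q$. Taking at each stage the largest zero not exceeding the previous one, we obtain points $21\ge t_0\ge\dots\ge t_q\ge20$ such that $P_jf(t_j)=0$ and $P_qf$ has at least $N-s$ distinct zeros in $[20,t_q]$. For any smooth $u$ and $t\ge t_j$, with $a=a_{j+1}$,
\[
P_ju(t)=e^{-a(t-t_j)}P_ju(t_j)+\int_{t_j}^tae^{-a(t-v)}P_{j+1}u(v)\,dv .
\]
The right side is a weighted average. By induction,
\begin{equation}\label{rolle}
\max_{[21,25]}|u|\le\max\Bigl\{\max_{j<q}|P_ju(t_j)|,\ \max_{[t_q,25]}|P_qu|\Bigr\}.
\end{equation}

Let $U$ be the set of complex points within distance $8$ of $[20,25]$, and let $M=\max_U|R|$. Within distance $7$ of $[20,25]$, Cauchy's inequality gives
\[
|P_jR|\le M\sum_i\binom ji\,i!\,A^{-i}\le2M .
\]
Thus $|P_jE(t_j)|\le2M$ for $j\le q$, and \eqref{rolle} gives $|E|\le2M$ on $[21,25]$. For $z\in U$ and $m\ge2$ we have $\re(mz)\ge22+m$, so Lemma \ref{lem:mom}(iii) yields
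\[
\sum_{m\ge2}m|E(mz)|\le M\sum_{m\ge2}m(Cm)^se^{-s^2m}\le M/2 .
\]
By Lemma \ref{lem:mom}(ii) and \eqref{Kder}, it follows that $M\le s^{Cs}\mathcal N(A)$. If $\mathcal N(A)=0$, then $G$ vanishes on $[21,25]$, which is impossible. We may therefore normalize $\mathcal N(A)=1$.

Apply Lemma \ref{lem:mom}(ii) to $\nu_A$ and Lemma \ref{lem:mom}(iii) to $\sigma$. For every even $h\in C^{2s}(\mathbb R)$ we get
\begin{equation}\label{apriori}
\Bigl|\int h\,d\nu\Bigr|\le s^{Cs}\max_{j\le2s}\sup_{a\ge0}e^{22a}|h^{(j)}(a)| .
\end{equation}
In particular, \eqref{Kder} gives $|G(z)|\le(s|z|)^{Cs}$ for $\re z\ge23$.

Now let $k=\lfloor(N-s)/2\rfloor-1$. Among $N-s$ zeros of $P_qf$ in $[20,t_q]$, let $t'$ be the $(k+1)$st. By Rolle's theorem, $(P_qf)^{(k)}$ vanishes somewhere in $[20,t']$. On $[20,25]$ we have $|(P_qR)^{(k)}|\le2Mk!\,7^{-k}$, and $|(P_qE)^{(k)}|$ is nonincreasing. Hence $|(P_qf)^{(k)}|\le4Mk!\,7^{-k}$ on $[t',25]$.

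This interval contains $k$ zeros of $P_qf$. The remainder formula for interpolation at these zeros gives $|P_qf|\le4M(5/7)^k$ on it. By \eqref{rolle}, the same bound holds for $|f|$ on $[21,25]$. Lemma \ref{lem:two} now gives
\begin{equation}\label{small}
|G(z)|\le(s|z|)^{Cs}\exp(-cN/|z|^2)\qquad(\re z\ge24).
\end{equation}

\medskip\noindent\emph{Step 2: a better bound for large $a$.}
The estimate \eqref{apriori} allows $\nu$ to grow exponentially. Let $B$ be the largest power of $2$ not exceeding $N^{1-4\eps}$. We show that
\begin{equation}\label{NB}
\mathcal N(B)\le e^{Cs^2}.
\end{equation}

For $0\le j\le s$ and $u>0$, put $\psi_j(u)=u^{2j-2}(\chi(u)-\chi(2u))$. This function is supported in $[\frac12,2]$. Let $\Psi_j(w)=\int_0^\infty\psi_j(u)e^{wu}\,du$, so that $\Psi_j=\Psi_0^{(2j)}$. Repeated integration by parts for $\Psi_0$, followed by Cauchy's inequality, gives
\[
|\Psi_j(w)|\le s^{Cs}\exp\bigl(2|\re w|-c|w|^{1-\eps}\bigr).
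\]
By Laplace inversion and \eqref{K}, along any vertical line in $\re w>0$,
\[
r_j(a):=a^2\sum_{m\ge1}m\,\psi_j(ma)=\frac1{2\pi i}\int\Psi_j(w)\,w^{-2}K(aw)\,dw .
\]
Taking $\re w=1$ and using \eqref{Kder}, we see that $r_j$ extends to a smooth even function with $\|r_j\|_{2s}\le s^{Cs}$. Taking $w=bz$ with $\re z=24$ and using \eqref{small}, we get, for $\frac12\le b\le B$,
\begin{equation}\label{rj}
\Bigl|\int r_j(a/b)\,d\nu(a)\Bigr|\le s^{Cs}e^{48b}\int_{\re z=24}|z|^{Cs}e^{-c|bz|^{1-\eps}-cN/|z|^2}\,|dz|\le1 .
\end{equation}
Indeed, $N/|z|^2\ge N^\eps b$ if $|z|\le N^{3\eps/2}$, and $|bz|^{1-\eps}\ge b|z|^{1/4}$ otherwise.

Let $\mu$ be the M\"obius function and let $1\le b\le B$. The even function
\[
h(a)=a^2\psi_j(|a|/b)-\sum_{d\le2b}\mu(d)\,\frac{b^2}d\,r_j(da/b)
\]
vanishes for $|a|\ge1$, by M\"obius inversion, and $\|h\|_{2s}\le s^{Cs}b^3$. From \eqref{apriori} and \eqref{rj} we obtain $|\int a^2\psi_j(a/b)\,d\nu|\le s^{Cs}b^3$. Multiplying by $b^{2j-2}$ gives $|\int a^{2j}\,d(\nu_b-\nu_{b/2})|\le e^{Cs^2}$. Sum over $b=1,2,4,\dots,B$, and use \eqref{apriori} for $\nu_{1/2}$. This proves \eqref{NB}.

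\medskip\noindent\emph{Step 3: the convolution equation.}
Let $\widetilde G=G_{\nu_B}$. By \eqref{apriori} and \eqref{Kder}, $|G-\widetilde G|\le s^{Cs}e^{-B}$ on $[24,25]$. So $|\widetilde G|\le e^{-cB}$ there. By \eqref{NB}, Lemma \ref{lem:mom}(ii) and \eqref{Kder}, the bound $|\widetilde G(z)|\le e^{Cs^2}|1+z|^{Cs}$ holds both for $\re z\ge1/B$ and for $|\arg z|\le\pi/3$. Lemma \ref{lem:two} with $b=1/B$ gives
\begin{equation}\label{sector}
|\widetilde G(z)|\le e^{Cs^2}|1+z|^{Cs}\exp\bigl(-cB\min(|z|,|z|^{-1})\bigr)\qquad(|\arg z|\le\pi/3).
\end{equation}
For $\re z\le1/B$ this follows directly from the previous bound, since then $B|z|\le2$.

Let $\lambda$ be the image of $\nu_B$ under $x=\log a$, let $p$ be the density of $W$, and put $H=p*\lambda$. The Laplace transform of $V$ is $K(\sqrt{\cdot}\,)$. Inverting it and deforming the contour, we obtain
\[
H(y)=\frac2{\pi i}\int e^{w^2}\,\widetilde G(we^{-y})\,w\,dw .
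\]
The path consists of the rays $\arg w=\pm\pi/3$, $|w|\ge1$, and the arc of the unit circle between them. On the rays, $\re w^2=-|w|^2/2$. Put $Y=(1-\eps)\log B$, so that $cs\le Y\le s/4$. For $|y|\le Y$, the last factor in \eqref{sector} at $z=we^{-y}$ is at most $\exp(-cB^\eps/|w|)$. Consequently
\begin{equation}\label{H}
|H(y)|\le e^{-s^4}\quad(|y|\le Y),\qquad |H(y)|\le e^{Cs^2+Cs|y|}\quad(y\in\mathbb R).
\end{equation}

\medskip\noindent\emph{Step 4: a smoothed version of $\lambda$ and its size.}
Let $\eta>0$ be a small constant, to be fixed in Step 5. The constants $C,c$ do not depend on $\eta$, but the threshold for $s$ may.

Write $g_\tau(x)=(4\pi\tau)^{-1/2}e^{-x^2/(4\tau)}$. Let $\omega_0$ equal $1$ for $|x|\le(1-2\eps)Y$ and $0$ for $|x|\ge(1-\eps)Y$, with $s$-steps in between. Put
\[
\omega=g_{1/s}*\omega_0>0,\qquad u_\tau(y)=\int g_\tau(y-x)\,\omega(x)\,d\lambda(x).
\]
The function $e^{y^2/(4\tau)}u_\tau(y)$ is a real exponential sum whose coefficients change sign at most $s$ times. By Descartes' rule for exponential sums,
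\begin{equation}\label{desc}
u_\tau\text{ has at most }s\text{ sign changes for every }\tau>0 .
\end{equation}
We shall contradict this.

Put $\tau_0=\eta s$ and $\mathcal M=\max_{0\le y\le2\eta s}|u_{\tau_0}(y)|$. We claim that
\begin{equation}\label{centre}
\Bigl|\int h\,d\lambda\Bigr|\le\eta^{-Cs}\,\mathcal M\,\|h\|_s\qquad\text{if }h\text{ is supported in }[-3\eta s,3\eta s].
\end{equation}
Apply Lemma \ref{lem:mom}(i) to the measure $e^{-x^2/(4\tau_0)}\omega\lambda$ in the variable $e^{x/s}$, which lies in $(0,C]$ on its support. The $j$th moment is $\sqrt{4\pi\tau_0}\,e^{\eta j^2/s}u_{\tau_0}(2\eta j)$, of modulus at most $C^s\mathcal M$. The test function is $h(x)e^{x^2/(4\tau_0)}/\omega(x)$.

To estimate it, note that $|g_{1/s}(x+iv)|=e^{sv^2/4}g_{1/s}(x)$. So for small $\eta$ we have $|1-\omega|\le\frac12$ on the complex disc $|x|\le4\eta s$. By Cauchy's inequality, the first $s$ derivatives of $e^{x^2/(4\tau_0)}/\omega$ are at most $\eta^{-Cs}$ on $[-3\eta s,3\eta s]$. Now \eqref{chain} and $(Cs)^j/j!\le e^{Cs}$ give \eqref{centre}.

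Next we claim that
\begin{equation}\label{Mlow}
\mathcal M\ge e^{-s^2}.
\end{equation}
Suppose not, and put $b=10^{-3}$. The measure $\nu_A-\nu_b$ is carried by $[b,2A]$, where $\nu_B=\nu$. By \eqref{centre}, its moments of orders $0,2,\dots,2s$ are at most $s^{Cs}e^{-s^2}$, and so is $|G_{\nu_A-\nu_b}|$ on the disc $|z-25|\le1$. On that disc the same bound holds for $G_{\nu-\nu_A}$ by \eqref{apriori}, and for $G$ by \eqref{small}. It therefore holds for $G_{\nu_b}$.

On the other hand, $G_{\nu_b}$ is holomorphic in $|z|\le1000$, and \eqref{apriori} bounds it there by $s^{Cs}$. The three-circles theorem, with centre $25$ and radii $1$, $26$ and $676$, gives $|G_{\nu_b}|\le s^{Cs}e^{-s^2/2}$ on $|z|\le1$. Cauchy's inequality and the lower bound for the Taylor coefficients of $K$ give $\mathcal N(b)\le s^{Cs}e^{-s^2/2}$. Thus $\mathcal N(A)<1$, contrary to our normalization. This proves \eqref{Mlow}.

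\medskip\noindent\emph{Step 5: expansion over the zeros of $\Xi$.}
For a function or measure, write $\widehat h(z)=\int e^{zx}h(x)\,dx$. Then $\widehat H=\Xi\,\widehat\lambda$. Let $\vartheta$ be an $s$-step rising from $0$ to $1$ on $[-\eta s,\eta s]$, and define
\begin{equation}\label{Om}
\Omega=\Xi\cdot(\vartheta\lambda)^{\wedge}-(\vartheta H)^{\wedge}
=((1-\vartheta)H)^{\wedge}-\Xi\cdot((1-\vartheta)\lambda)^{\wedge}.
\end{equation}
All these transforms are entire and bounded in vertical strips. We have $\Omega(z)=\int q_z\,d\lambda$, where
\[
q_z(x)=e^{zx}\,\E\bigl[e^{zW}\bigl(\vartheta(x)-\vartheta(x+W)\bigr)\bigr].
\]

Let $-1\le\re z\le2$ and $j\le s$. Then $|q_z^{(j)}(x)|\le C(C/\eta+|z|)^je^{2|x|}$. For $|x|\ge2\eta s$ only the event $|W|\ge|x|/2$ contributes, so \eqref{Wtail} supplies the additional factor $\exp(-e^{|x|/2})$.

Using $s$-steps of length $\eta s$, split $q_z$ into a part supported in $|x|\le3\eta s$ and a part supported in $|x|\ge2\eta s$. Estimate the first part by \eqref{centre}. For the second, use Lemma \ref{lem:mom}(i) in the variable $e^{2x}$, together with \eqref{chain} and \eqref{NB}. Its integral is at most
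\[
(1+|z|)^se^{Cs^2}\sup_{|x|\ge2\eta s}\exp\bigl(Cs|x|-e^{|x|/2}\bigr)\le(1+|z|)^se^{-s^2}.
\]
In view of \eqref{Mlow},
\begin{equation}\label{Ombound}
|\Omega(z)|\le\eta^{-Cs}(1+|z|)^s\mathcal M\qquad(-1\le\re z\le2).
\end{equation}

From now on let
\[
\tau_0\le\tau\le\tau_0+\sqrt s,\qquad |y|\le Y':=(1-3\eps)Y,\qquad h(x)=\omega(x)\,g_\tau(y-x).
\]
We have $|h(x+iv)|\le e^{sv^2/2}\omega(x)$. Shifting the path of integration to $v=\im z/s$ gives
\begin{equation}\label{hhat}
|\widehat h(z)|\le2Y\exp\Bigl(\frac{(\re z)^2}s+(1-\eps)Y|\re z|-\frac{(\im z)^2}{2s}\Bigr).
\end{equation}

Write $u_\tau(y)=\int h\vartheta\,d\lambda+\int h(1-\vartheta)\,d\lambda$. Insert $h(x)=\frac1{2\pi i}\int\widehat h(-z)e^{zx}\,dz$, using the line $\re z=-1$ in the first term and the line $\re z=2$ in the second. Then solve \eqref{Om} for $(\vartheta\lambda)^\wedge$ and $((1-\vartheta)\lambda)^\wedge$. This produces two integrals containing $\Omega$ and two containing $H$.

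Move the integral of $\widehat h(-z)(\vartheta H)^\wedge(z)/\Xi(z)$ from $\re z=-1$ to $\re z=-s^{3/2}$. No zero of $\Xi$ is crossed. On the new line, \eqref{H} gives $|(\vartheta H)^\wedge|\le\exp(Cs^2-s^{3/2}Y)$. By \eqref{hhat} and \eqref{Xilow}, the integral is at most $\exp(Cs^2-\eps s^{3/2}Y)$. The other integral containing $H$ is moved to $\re z=s^{3/2}$ and estimated in the same way. Hence
\begin{equation}\label{explicit}
u_\tau(y)=\frac1{2\pi i}\Bigl(\int_{\re z=-1}-\int_{\re z=2}\Bigr)\widehat h(-z)\,\frac{\Omega(z)}{\Xi(z)}\,dz+O\bigl(e^{-cs^{5/2}}\bigr).
\end{equation}

We now remove the cutoff $\omega$. We have $\widehat h(-z)=e^{\tau z^2-zy}-\widehat h_1(-z)$, where $h_1(x)=(1-\omega(x))g_\tau(y-x)$. Consider derivatives of order at most $s$ at points $x+iv$ with $|v|\le C_0+1$.
\begin{itemize}
\item Those of $1-\omega=g_{1/s}*(1-\omega_0)$ are at most $C^s$ everywhere, and at most $e^{-cs^3}$ when $|x-y|\le\eps Y/2$.
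\item Those of $g_\tau(y-\cdot)$ are at most $e^{Cs/\eta}$ everywhere, and at most $C^se^{-(x-y)^2/(8\tau)}$ when $|x-y|\ge\eps Y/2$. This follows from Cauchy's inequality with radius $\eps Y/10$.
\end{itemize}
For small $\eta$ it follows that $\int e^{2|x|}|h_1^{(s)}(x+iv)|\,dx\le e^{Cs-cs/\eta}$. Shift the path by $\pm i(C_0+1)$ and integrate by parts $s$ times. On both lines in \eqref{explicit} we obtain
\[
|\widehat h_1(-z)|\le e^{Cs-cs/\eta}(1+|z|)^{-s}e^{-(C_0+1)|\im z|}.
\]
By \eqref{Ombound} and \eqref{Xilow}, the contribution of $h_1$ is at most $\eta^{-Cs}e^{-cs/\eta}\mathcal M$.

Fix $T\ge1/\eta$ which is not the ordinate of a zero. Apply the residue theorem to $e^{\tau z^2-zy}\Omega(z)/\Xi(z)$ in the rectangle $-1\le\re z\le2$, $|\im z|\le T$. On its horizontal sides and on the four remaining half-lines, with $v=|\im z|\ge T$, the integrand is at most
\[
C_T\,\eta^{-Cs}(3+v)^se^{C_0v-\eta sv^2}\mathcal M\le C_T\,\eta^{-Cs}e^{-\eta sv^2/2}\mathcal M .
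\]
Here $C_T$ depends only on $T$. These pieces also contribute at most $\eta^{-Cs}e^{-cs/\eta}\mathcal M$.

Now fix $\eta$ so small that this last bound is at most $e^{-s}\mathcal M$. Using \eqref{Mlow} for the error in \eqref{explicit}, we arrive at
\begin{equation}\label{finite}
u_\tau(y)=2\re\sum_{0<\im\rho<T}Q_{\rho,\tau}(y)\,e^{\tau\rho^2-\rho y}+O(e^{-s}\mathcal M).
\end{equation}
The sum is over distinct zeros of $\Xi$, and
\[
Q_{\rho,\tau}(y)=-\operatorname*{Res}_{w=0}\ e^{\tau(2\rho w+w^2)-wy}\,\frac{\Omega(\rho+w)}{\Xi(\rho+w)}
\]
is a polynomial in $y$ of degree less than the multiplicity of $\rho$. The finite set of zeros in \eqref{finite} does not depend on $s$ or $\nu$.

\medskip\noindent\emph{Step 6: counting sign changes.}
In this step constants may depend on $\eta$ and $T$. Let $b_\rho$ be the largest modulus of a coefficient in the principal part of $\Omega/\Xi$ at $\rho$, and discard the zeros with $b_\rho=0$.

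The linear map from that principal part to the coefficients of $Q_{\rho,\tau}$ is triangular, with nonzero diagonal independent of $\tau$. The map and its inverse have entries polynomial in $\tau$. Hence $|Q_{\rho,\tau}(y)|\le s^Cb_\rho$ for $|y|\le Y'$. Factorizing the polynomial shows that also $|Q_{\rho,\tau}(y)|\ge s^{-C}b_\rho$ when such a $y$ is at distance at least $1$ from all its roots.

For $\rho=\beta+i\gamma$ put
\[
\ell_\rho(y,\tau)=\log b_\rho+\tau(\beta^2-\gamma^2)-\beta y .
\]
Apply \eqref{finite} at $\tau_0$ and at a point where $|u_{\tau_0}|=\mathcal M$. Since $0<\beta<1$ and $2Y'\le s/2$, we find that throughout our range of $y$ and $\tau$,
\begin{equation}\label{dom}
\max_\rho\ell_\rho(y,\tau)\ge\log\mathcal M-s/2-O(\sqrt s).
\end{equation}

If two distinct zeros $\rho,\rho'$ in \eqref{finite} have the same real part, then $\ell_\rho-\ell_{\rho'}$ is a nonconstant affine function of $\tau$ alone. Choose $\tau\in[\tau_0,\tau_0+\sqrt s]$ so that all these differences exceed $s^{1/4}$ in modulus. If the real parts differ, then $|\ell_\rho-\ell_{\rho'}|>s^{1/4}$ outside a $y$-interval of length $O(s^{1/4})$.

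Remove these intervals from $[-Y',Y']$, together with the points within distance $1$ of a root of some $Q_{\rho,\tau}$. There remain $O(1)$ intervals $I$, of total length $2Y'-O(s^{1/4})$. On each of them a single $\ell_\rho$ exceeds all the others by $s^{1/4}$. By \eqref{finite} and \eqref{dom},
\[
u_\tau(y)=2\re v(y)+o(|v(y)|),\qquad v(y)=Q_{\rho,\tau}(y)\,e^{\tau\rho^2-\rho y},
\]
uniformly on $I$. The argument of $v$ decreases by $\gamma|I|+O(1)$ along $I$, and $\gamma\ge\gamma_1$. So $u_\tau$ has at least $\gamma_1|I|/\pi-O(1)$ sign changes on $I$.

Sum over the intervals and use $Y'\ge(1-8\eps)\log N-1$. From \eqref{desc} we obtain
\[
s\ge\frac{Y'}\kappa-O(s^{1/4})\ge\frac{1-8\eps}{1-9\eps}\,s-O(s^{1/4}),
\]
which is false for large $s$.
\end{proof}

The local estimate and the bound on the number of scales now give the global result.

\begin{theorem}\label{thm:up}
The number $Z(s)$ is finite for every $s$, and $Z(s)\le e^{(\kappa+o(1))s}$ as $s\to\infty$.
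\end{theorem}

\begin{proof}
Let $\nu\in\mathcal C_s$. By Lemma \ref{lem:lac}, the positive zeros of $G_\nu$ are covered by at most $s$ intervals $[t,\Lambda t]$, where $\log\Lambda=O(s^3)$. They are therefore covered by $O(s^4)$ intervals $[20t,21t]$. The class $\mathcal C_s$ is invariant under dilation, so Proposition \ref{prop:loc} applies to each of these. Thus, for every $\eps\in(0,1/20]$ and all large $s$,
\[
Z(s)\le Cs^4\exp\Bigl(\frac{\kappa s}{1-9\eps}\Bigr).
\]
Since $Z$ is nondecreasing, it is also finite for small $s$.
\end{proof}

\subsection{Results for the highest and lowest order statistics}\label{sub3}

We return to the reliability question, beginning with parallel systems whose outer shape parameters are heterogeneous.

\begin{theorem}\label{thm:main}
Fix $\theta,\phi>0$. Consider two samples of independent variables $X_i\sim EG_2(\theta,\phi,\alpha_i)$ and $X_i^*\sim EG_2(\theta,\phi,\alpha_i^*)$, $i=1,\dots,n$. Let $\Cr(s)$ be the supremum of the number of crossings of $\overline F_{X_{n:n}}$ and $\overline F_{X^*_{n:n}}$, over all $n$ and all vectors with $\ind(\boldsymbol\alpha,\boldsymbol\alpha^*)\le s$. Then $\Cr(0)=0$, $\Cr(1)=1$, and $\Cr(s)$ is finite for every $s$. Moreover, for some $c>0$,
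\[
c\,e^{\pi s/(2\gamma_1)}\le\Cr(s)\le e^{(\pi/(2\gamma_1)+o(1))s}\qquad(s\to\infty).
\]
The value of $\Cr(s)$ is unchanged if one requires $\sum_i\alpha_i=\sum_i\alpha_i^*$.
\end{theorem}

\begin{proof}
The map $x\mapsto t=-\log(1-e^{-\theta x^{-\phi}})$ is an increasing bijection of $(0,\infty)$. By \eqref{eg2}, $F_{X_{n:n}}(x)=\prod_i(1-e^{-\alpha_it})$. Hence
\[
\log F_{X^*_{n:n}}(x)-\log F_{X_{n:n}}(x)=\sum_iL(\alpha_it)-\sum_iL(\alpha_i^*t).
\]
Lemma \ref{lem:red}(iii) gives $\Cr(s)=Z(s)$, with or without equal totals. Apply Lemma \ref{lem:lac} and Theorems \ref{thm:low} and \ref{thm:up}.
\end{proof}

\begin{corollary}
Theorem \ref{thm:main} holds, with the same function $\Cr$, for independent components with reliability functions $\overline F_0^{\,\alpha_i}$ and $\overline F_0^{\,\alpha_i^*}$, where $F_0$ is any continuous distribution function. In particular, it holds for exponential components with rates $\alpha_i$ and $\alpha_i^*$.
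\end{corollary}

\begin{proof}
Use $t=-\log\overline F_0(x)$, which is nondecreasing and takes every value in $(0,\infty)$.
\end{proof}

For series systems the scale parameters play the part of the rates, and the outer shapes act as weights. The upper bound therefore allows both parameters to vary at once.

\begin{theorem}\label{thm:series}
Fix $\phi>0$. Consider two samples of independent variables $X_i\sim EG_2(\theta_i,\phi,\alpha_i)$ and $X_i^*\sim EG_2(\theta_i^*,\phi,\alpha_i^*)$, $i=1,\dots,n$.
\begin{enumerate}[\upshape(i)]
\item If the function $a\mapsto\sum_i\alpha_i(a-\theta_i)_+-\sum_i\alpha_i^*(a-\theta_i^*)_+$ has at most $s$ sign changes, then $\overline F_{X_{1:n}}$ and $\overline F_{X^*_{1:n}}$ cross at most $\Cr(s)$ times.
\item Suppose that all the outer shapes equal a fixed $\alpha>0$. The largest number of crossings, over all $n$ and all scale vectors with $\ind(\boldsymbol\theta,\boldsymbol\theta^*)\le s$, is exactly $\Cr(s)$.
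\end{enumerate}
\end{theorem}

\begin{proof}
With $t=x^{-\phi}$,
\[
\log\overline F_{X^*_{1:n}}(x)-\log\overline F_{X_{1:n}}(x)=\sum_i\alpha_iL(\theta_it)-\sum_i\alpha_i^*L(\theta_i^*t).
\]
The two statements follow from parts (ii) and (iii) of Lemma \ref{lem:red}.
\end{proof}

Finally, we return to the example which suggested the problem. It is asserted in \cite{Bis} that majorization of the inner shape parameters need not order the highest order statistics. A standard log-concavity argument shows that it always does.

\begin{proposition}\label{prop:inner}
Consider two samples of independent variables $X_i\sim EG_2(\theta,\phi_i,\alpha)$ and $X_i^*\sim EG_2(\theta,\phi_i^*,\alpha)$, $i=1,\dots,n$. If $\boldsymbol\phi\succeq^m\boldsymbol\phi^*$, then $\overline F_{X_{n:n}}(x)\ge\overline F_{X^*_{n:n}}(x)$ for all $x>0$.
\end{proposition}

\begin{proof}
The variables $\phi_i\log X_i$ have a common distribution function $F_0$. With $v=\theta e^{-y}$, its density at $y$ is $\alpha v(1-e^{-v})^\alpha/(e^v-1)$. The derivative of the logarithm of this density with respect to $\log v$ is
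\[
1+\frac{\alpha v}{e^v-1}-\frac v{1-e^{-v}},
\]
which decreases in $v$. So the density is log-concave, and hence so is $F_0$. For every $x>0$, the function $\log F_{X_{n:n}}(x)=\sum_i\log F_0(\phi_i\log x)$ is symmetric and concave in $\boldsymbol\phi$. It is therefore Schur-concave.
\end{proof}

\begin{remark}\label{rem:ex}
The example in \cite{Bis} has $\boldsymbol\phi=(0.1,1.14,0.3)$ and $\boldsymbol\phi^*=(0.6,0.9,0.04)$. For these vectors $(D_1,D_2,D_3)=(-0.06,0.24,0)$, so the index is $1$ and neither vector majorizes the other. The crossing reported there is consistent with Proposition \ref{prop:inner}.
\end{remark}

\section{Discussion and Conclusion}\label{sec4}

We have studied how far two systems can be from stochastic comparability when their parameter vectors have index at most $s$. The setting is that of independent $EG_2$ components, with heterogeneous outer shapes in the parallel case and heterogeneous scales in the series case. The number of crossings is bounded in terms of $s$ alone. For $s=0$ and $s=1$ it obeys the usual rule of signs. For large $s$ its largest value grows exponentially, at the exact rate $\pi/(2\gamma_1)$. In particular, the usual rule of signs is false for parallel systems of exponential components, and it stays false if $s$ is replaced by any polynomial in $s$. The proof allows for multiple zeros of the zeta function and for zeros off the critical line.

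The growth estimates are asymptotic and concern the worst case. They do not identify the first $s$ for which $\Cr(s)>s$, and they leave open whether $\Cr(s)=O(e^{\kappa s})$. We have not obtained upper bounds for intermediate order statistics, for dependent components, or for inner shape vectors of positive index. It would be interesting to know whether the number of crossings is bounded independently of $n$ in those cases.

\end{document}
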